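# On the Value of Unlabeled Data to Computable Transductive Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The learning theory of the transductive support vector machine (TSVM) describes the global minimizer of a nonconvex cost, whereas practice uses the output of a polynomial-time routine. This article studies when any such routine can deliver what the theory promises. The model is a $p$-dimensional Gaussian input, thinned within distance $\gamma$ of the decision boundary, with $n_l$ labeled and $n_u\ge n_l$ unlabeled instances. Up to logarithmic factors, the global minimizer attains a rate governed by $n_u$ once $n_l+n_u$ exceeds $p/\gamma$. We prove two results on computation, stated here for noiseless or randomly flipped labels. First, if learning with errors is hard, no polynomial-time learner improves on the supervised rate while $n_ln_u$ is below $p^{3/2}/\gamma^2$, even when tuned on its true generalization error. Second, an annealed descent on the TSVM loss attains the unlabeled rate once $n_ln_u$ exceeds $p^2/\gamma^2$. Thus the statistical threshold depends on the sum of the two sample sizes, and the computational threshold on their product.

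## 1 Introduction

A practitioner who pays much more for a label than for an input needs to know how many inputs can replace one label. TSVM (Vapnik, 1998) rests on an optimistic answer. If few inputs fall near the decision boundary, unlabeled data can locate it, and labels are needed only to name its two sides.

The statistical side of this question has been studied through Fisher information (Castelli and Cover, 1996; Zhang and Oles, 2000), compatibility (Balcan and Blum, 2010) and minimax rates (Göpfert et al., 2019; Ţifrea et al., 2023). For TSVM, Wang, Shen and Pan (2007) bounded the error of the best-tuned global minimizer. When the density vanishes like $|t|^\theta$ at the boundary, they obtained the rate $n_u^{-(\theta+1)/2}$, up to a logarithm. Like Chapelle and Zien (2005), they attributed disappointing experiments partly to the minimization routine, and they proposed a new one based on difference convex programming.

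This leaves open whether any feasible routine can realize the theory; see also Balcan and Blum (2007). Finding the widest empty slab is NP-hard (Karnin et al., 2012), but that concerns worst-case point sets and does not bound generalization error. On random data, Cao and Vempala (2023) find a slab removed from a Gaussian, or from a product of symmetric log-concave laws, in polynomial time, given a sufficiently large polynomial sample. Computational limits on semi-supervised learning have been shown in restricted models: for low-degree polynomials in sparse Gaussian mixtures (Azar and Nadler, 2024), and for learners using a risk minimization oracle (Dughmi and Pour, 2026).

We give a lower bound for all polynomial-time learners in the basic Gaussian model of low-density separation, and a routine that nearly meets it. The two are explained by a simple calculation. A valley of width $\gamma$ carries information of order $\gamma$ per instance. A learner who knows the boundary only to within an angle $\epsilon$ sees instead a dip of width $\epsilon$ and depth $\gamma/\epsilon$, which carries information $\gamma^2/\epsilon$. Labels provide $\epsilon\approx p/n_l$, so local search can estimate $p$ parameters only if $n_ln_u\gtrsim p^2/\gamma^2$. Our main theorem shows that, up to a factor $\sqrt p$ and logarithms, the same limit binds every efficient learner. The bounds match up to logarithms when $p$ is polylogarithmic in the sample size. In higher dimension, the factor $\sqrt p$ remains open.

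The proof borrows three devices:

- Replacing a uniform matrix by a nearly low-rank one, in order to tolerate leakage, is due to Goldwasser et al. (2010); see also Alwen et al. (2013).
- The passage from lattice problems to Gaussian data is from Bruna et al. (2021) and Gupte, Vafa and Vaikuntanathan (2022).
- Rejection sampling with a mixture of periods was used by Diakonikolas et al. (2022) for Massart noise.

The last three papers treat problems that are hard at every polynomial sample size, whereas ours becomes easy at a polynomial size. The new step is to factor the valley into a random periodic part, which is hidden cryptographically, and a faint remainder, which is controlled by a Fano argument. A quadratic gap with a similar loss of $\sqrt p$ is known for statistical query learning of noisy halfspaces (Diakonikolas et al., 2023).

Section 2 describes TSVM and the model, and Section 3 the routine. Section 4 states the theory and works out two examples. Section 5 summarizes. Proofs are in the appendices.

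## 2 TSVM

The data are $n_l$ labeled pairs $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$ and $n_u$ unlabeled inputs, all independent, with $n=n_l+n_u$. Let $L(z)=(1-z)_+$ be the hinge loss and $U(z)=(1-|z|)_+$ the hat loss. Linear TSVM minimizes

$$C_1\sum_{i=1}^{n_l}L(y_iv^Tx_i)+C_2\sum_{j=n_l+1}^{n}U(v^Tx_j)+\tfrac12\|v\|^2. \tag{1}$$

We fix the intercept at zero, which is the usual balancing constraint for symmetric data.

Write $P_0$ for the standard normal law on $\mathbb R^p$, $\varphi_p$ for its density, and $\varphi,\Phi$ for the univariate density and distribution function. For a unit vector $w$, the distribution $P_w$ has input density and label probability

$$Z^{-1}\{1-h(w^Tx)\}\varphi_p(x),\qquad P_w(Y=1\mid X=x)=\eta(w^Tx). \tag{2}$$

Here $0\le h\le1$ vanishes outside $[-\gamma,\gamma]$, so that $1-\gamma\le Z\le1$. The indicator of $[-\gamma,\gamma]$ gives an empty margin.

Limits are taken as $n\to\infty$, with

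$$n_l\le n_u,\qquad \log^2n\le p\le n,\qquad 1/n\le\gamma\to0.$$

We put $\tilde p=p\log^6n$. The letter $c$ denotes positive constants that may change from line to line.

A learner is *efficient* if it runs in time polynomial in $n$ and returns a list $\{\hat f_C\}$ of classifiers, each evaluable in polynomial time. The list may be indexed by a tuning grid, the classifiers need not be linear, and the learner may know everything in (2) except $w$. As usual in reductions with Gaussian data, real numbers are kept to polynomially many digits and rounding is suppressed. We take $h$, $\eta$ and the one-dimensional integrals of them used below to be efficiently computable.

## 3 Annealed minimization

Write $v=u/a$, with $u$ a unit vector and $a$ the margin. On a batch $\mathcal B$ of unlabeled inputs, the negative gradient of the average hat loss along the sphere is

$$\hat\beta(u;a)=\frac1{a|\mathcal B|}\sum_{j\in\mathcal B}\mathrm{Sign}(u^Tx_j)\,1\{|u^Tx_j|\le a\}\,(x_j-uu^Tx_j). \tag{3}$$

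The routine keeps the margin comparable to its current uncertainty about the boundary.

**Algorithm 1:**

**Step 1.** (Initialization) Compute a unit vector $u_0$ from the labeled data, for instance by SVM, and choose $a_0\in[4\gamma,1]$. Form $m=2\lceil\log^2n\rceil$ disjoint unlabeled batches of size $\lfloor n_u/m\rfloor$.

**Step 2.** (Iteration) With a fresh batch, let $u_{i+1}$ be the normalization of $u_i+\frac{a_i^2}{4\gamma}\hat\beta(u_i;a_i)$. Set $a_{i+1}=\max\{4\gamma,(1-1/\log n)a_i\}$.

**Step 3.** (Stopping rule) After $m$ iterations, return $\mathrm{Sign}(u_m^Tx)$.

Annealing is a familiar heuristic for TSVM (Joachims, 1999; Chapelle, Chi and Zien, 2006). Shrinking bands appear in Awasthi, Balcan and Long (2017), and unlabeled refinement of a supervised start in Frei et al. (2022). What matters here is the sample size at which the routine succeeds.

## 4 Statistical learning theory

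### 4.1 Main results

We measure the accuracy of a decision function $f$ by

$$D(f,w)=P_0\{\mathrm{Sign}f(X)\ne\mathrm{Sign}(w^TX)\}.$$

For $f(x)=v^Tx$ this equals $\angle(v,w)/\pi$. Section 4.2 converts it to generalization error.

**Assumption A.** (Valley) $h(t)=h_0(t/\gamma)$ for a fixed even function $h_0:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$, vanishes outside $[-1,1]$, and has positive integral.

**Assumption B.** (Labels) $\eta$ is fixed and nondecreasing, with $\eta(-t)=1-\eta(t)$ and $\eta(t)>1/2$ for $t>0$.

**Assumption C.** (Learning with errors) Let $q$ be the least prime above $n^4$. There is $k=k(n)\geq1$ with $k\log n=o(p)$ for which the following holds. Let $\mathbf B\in\mathbb Z_q^{6n\times k}$ and $\mathbf s\in\mathbb Z_q^k$ be uniform, and let $\mathbf e$ have independent $N(0,k)$ entries rounded to integers. Then circuits of size polynomial in $n$ distinguish $(\mathbf B,\mathbf{Bs}+\mathbf e\bmod q)$ from a uniform pair with advantage at most $n^{-2}$, for large $n$.

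If $p\ge n^\delta$ for some fixed $\delta>0$, the choice $k=\lceil\sqrt p\rceil$ makes this the standard assumption with polynomial modulus. By Regev (2009), it holds if approximating the shortest vector length of a $k$-dimensional lattice within polynomial factors is hard, in the worst case, for polynomial-size quantum circuits. The usual subexponential version of that hypothesis has factor and circuit size $2^{k^\delta}$ for some $\delta>0$. It gives Assumption C whenever $p$ exceeds a suitable power of $\log n$.

To describe what a label tells at resolution $\epsilon$, let $\xi,\xi'$ be independent standard normal variables and $\kappa=\sqrt{1-\epsilon^2}$. Define $\bar\eta(\xi)=E\{\eta(\kappa\xi+\epsilon\xi')\mid\xi\}$ and

$$K(\epsilon)=E\,\mathrm{kl}\big(\eta(\kappa\xi+\epsilon\xi'),\bar\eta(\xi)\big),$$

where kl is the Kullback–Leibler divergence between Bernoulli laws. This is the mutual information between the label and $\xi'$, given $\xi$.

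**Theorem 1** *(All efficient learners) Suppose Assumptions A–C hold and $1/n\le\epsilon\le1/2$. Let $w=(\kappa,\epsilon s/\sqrt{p-1})$ with $s$ uniform on $\{-1,1\}^{p-1}$. There is an absolute constant $c$ such that every efficient learner satisfies*

$$P\Big(\min_CD(\hat f_C,w)\le\frac\epsilon{10}\Big)\le\frac cp\Big(n_lK(\epsilon)+n\,\frac{\gamma^2}{\epsilon}\sqrt p\,\log n\Big)+o(1). \tag{4}$$

The ordinary Fano inequality has $n\gamma$ as its second term. For efficient learners, (4) replaces the information in the valley by that in its blurred image, multiplied by $\sqrt p\log n$. This is an improvement when $\gamma\sqrt p\log n$ is small compared with $\epsilon$. Averaging over $w$ gives the following.

**Corollary 1** *In addition, suppose that $n_lK(\epsilon)\le c_1p$ for a sufficiently small absolute constant $c_1$, and that*

$$n_u=o\Big(\frac{\sqrt p\,\epsilon}{\gamma^2\log n}\Big).$$

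*Then for every efficient learner and all large $n$, there is $w$ such that $\min_CD(\hat f_C,w)>\epsilon/10$ with probability at least $0.9$.*

**Theorem 2** *(TSVM) Suppose Assumptions A and B hold, and let $\delta_n=(\tilde p\gamma/n_u)^{1/2}$. The following hold with probability tending to one, uniformly in $w$.*

*(i) Let $n_u\ge\tilde p/\gamma$, $n_l\to\infty$ and $n_l\ge p\gamma$. Take $0<C_1\le(n_ln_u)^{-1}$ and $C_2=n_u^{-1}(8\gamma)^{-3}$. Then every global minimizer $\hat v$ of (1) has $\angle(\hat v,w)\le\delta_n$.*

*(ii) Let $n_u\ge\tilde p\,a_0/\gamma^2$, and suppose $\angle(u_0,w)\le a_0$ with probability tending to one uniformly in $w$. Then Algorithm 1 returns $u_m$ with $\angle(u_m,w)\le\delta_n$.*

The condition on $n_u$ in (i) does not involve the labels. Those in (ii) and Corollary 1 are both proportional to the error of the supervised start.

**Remark:** The minimum over $C$ in Theorem 1 allows tuning on the true error over any polynomial grid. The theorem therefore covers the difference convex routine of Wang, Shen and Pan (2007), run for polynomially many iterations and tuned as in their experiments. It also allows $n_l=0$. Taking $\epsilon=1/2$, it shows that finding a slab removed from a Gaussian in polynomial time requires order $\sqrt p/(\gamma^2\log n)$ samples. By the proof of Theorem 2(i), $\tilde p/\gamma$ samples identify the slab.

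### 4.2 Illustrative examples

Assume $n_l\ge\tilde p$. Let $e(f)$ be the generalization error of $f$ minus that of the Bayes rule $\mathrm{Sign}(w^Tx)$. It is the $P_w$-integral of $|2\eta(w^Tx)-1|$ over the set where the two disagree.

**Case I: Flipped labels.** Let $Y=\mathrm{Sign}(w^TX)$, flipped with probability $0\le\tau<1/2$, and let $1-h(t)=\min(|t|/\gamma,1)^\theta$ with $\theta>0$. This is a $p$-dimensional, narrow-valley analogue of the example of Wang, Shen and Pan (2007).

A linear rule at angle $\alpha\le\gamma$ from $w$ satisfies

$$e\le c\int(|t|/\gamma)^\theta\,\Phi(-|t|\cot\alpha)\,dt\le c\,\alpha^{\theta+1}\gamma^{-\theta}.$$

By Theorem 2(i), once $n_u\ge\tilde p/\gamma$ the global minimizer has

$$e=O_p\Big(\gamma\,\{\tilde p/(n_u\gamma)\}^{(\theta+1)/2}\Big), \tag{5}$$

with the same exponent as in their example. For an empty margin, (5) holds with every $\theta$. Lemma 3 in Appendix B supplies a start with $a_0=\max(4\gamma,\tilde p/n_l)$. Algorithm 1 therefore attains (5) when $n_ln_u\ge16\tilde p^2/\gamma^2$.

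For the converse, note that when $\tau=0$, $K(\epsilon)$ is the expected binary entropy of $\Phi(\kappa\xi/\epsilon)$. A change of variable bounds it by $c\epsilon$, and flipping cannot increase it. Take $\epsilon$ to be a small constant multiple of $p/n_l$, and suppose $n_ln_u\le p^{3/2}/(\gamma^2\log^2n)$. Then Corollary 1 applies. Moreover $\gamma=o(\epsilon)$, because $n_l\le p^{3/4}/\gamma$. Since $e(f)\ge(1-2\tau)\{D(f,w)-\gamma\}$, every efficient learner has, for some $w$,

$$\min_Ce(\hat f_C)\ge c\,p/n_l\quad\text{with probability at least }0.9. \tag{6}$$

The supervised start already attains this rate, up to logarithms.

For instance, let $p$ be a large power of $\log n$ and $\gamma=n^{-3/4}$, and ignore logarithms. The global minimizer has error at most $n^{-3/4-(\theta+1)/8}$ with almost no labels. The best efficient error is $1/n_l$ until $n_l$ reaches $n^{1/2}$, where it drops abruptly to at most $n^{-3/4-(\theta+1)/8}$.

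**Case II: Logistic labels.** Let $\eta(t)=1/(1+e^{-t})$, with any valley satisfying Assumption A. A rule at angle $\alpha$ now has $e\le c\alpha^2$, so Theorem 2 gives $e=O_p(\tilde p\gamma/n_u)$. Lemma 3 supplies $a_0=\max\{4\gamma,(\tilde p/n_l)^{1/2}\}$. Algorithm 1 therefore attains this rate when $n_ln_u^2\ge\tilde p^3/\gamma^4$.

Conversely,

$$K(\epsilon)\le E\,\mathrm{kl}\big(\eta(\kappa\xi+\epsilon\xi'),\eta(\kappa\xi)\big)\le\epsilon^2/8.$$

Take $\epsilon$ to be a small multiple of $(p/n_l)^{1/2}$. If $n_ln_u^2\le p^2/(\gamma^4\log^3n)$, then Corollary 1 applies and $\gamma=o(\epsilon)$. A disagreement set of $P_0$-measure $\epsilon/10$ has measure at least $\epsilon/20$ outside the slab $|w^Tx|\le\epsilon/20$. There $h=0$ and $|2\eta-1|\ge c\epsilon$, so (6) holds again.

Table 1: Sufficient conditions for each outcome, omitting constants and logarithms.

| Labels | Global minimizer attains the unlabeled rate | Algorithm 1 attains it | No efficient learner beats $p/n_l$ |
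|---|---|---|---|
| Flipped | $n_l+n_u\ge p/\gamma$ | $n_ln_u\ge p^2/\gamma^2$ | $n_ln_u\le p^{3/2}/\gamma^2$ |
| Logistic | $n_l+n_u\ge p/\gamma$ | $n_l^{1/2}n_u\ge p^{3/2}/\gamma^2$ | $n_l^{1/2}n_u\le p/\gamma^2$ |

## 5 Summary

In the Gaussian valley model, the TSVM cost identifies the boundary at sample sizes where, under a standard lattice assumption, no efficient method can improve on supervised learning. Neither a better routine nor better tuning closes this gap. Outside it, up to a factor $\sqrt p$ and logarithms, local descent from a supervised start suffices. Labels thus have a computational role that the theory of the global minimizer does not show. With flipped labels, multiplying their number by any factor divides the required number of unlabeled instances by the same factor. The exact dependence on the dimension remains to be determined.

## Appendix A: Proof of Theorem 1

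We generate the learner's data from a matrix $\mathbf A$. When $\mathbf A$ is uniform, the data follow (2). When $\mathbf A$ is close to low rank, they contain too little information about $s$. Assumption C then forces the learner to fail in both cases.

Put $d=p-1$ and $T_0=\epsilon/(2\sqrt d\log n)$, and let $T$ be uniform on $[T_0,2T_0]$. Lemma 1 below provides functions $h_T,g:\mathbb R\to[0,1]$, with $h_T$ of period $T$, and a constant $g_0\in[1/2,2/3]$, such that

$$g(t)\,E\{1-h_T(t)\}=\tfrac12\{1-h(t)\}, \tag{7}$$

$$E\,\mathrm{kl}(g(\xi),g_0)\le\min(1,c\gamma^2/T_0). \tag{8}$$

For $v>0$, the set $\{h_T\ge v\}$ is empty or an interval modulo $T$.

**The experiment.** Take a labeled pool of $4n_l+\lceil\sqrt p\rceil$ candidates and an unlabeled pool of $4n_u+\lceil\sqrt p\rceil$, with $N\le6n$ candidates in all. Let $\mathbf A\in\{0,\dots,q-1\}^{N\times d}$ be given, with rows $A_j$. Independently for each candidate $j$, do the following.

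1. Draw $T_j$ distributed as $T$, $V_j$ uniform on $[0,1]$, and $\xi_j$ standard normal. Put $\sigma_j=\epsilon/(T_j\sqrt d)\in[\log n,2\log n]$.
2. Add a uniform point of $[0,1)^d$ to $A_j$ and divide by $q$, obtaining $\omega_j\in[0,1)^d$.
3. Draw $G_j\in\omega_j+\mathbb Z^d$, coordinate by coordinate, with probability proportional to $\exp(-\|G_j\|^2/2\sigma_j^2)$. Put $x_j=(\xi_j,G_j/\sigma_j)$.

Now draw $s$ independently, form $w$, and let $t_j=w^Tx_j$. Because $s$ has integer entries,

$$t_j=\kappa\xi_j+T_js^TG_j\equiv\kappa\xi_j+T_js^T\omega_j\pmod{T_j}. \tag{9}$$

Set $I_j=1\{V_j>h_{T_j}(t_j)\}$. Independently, draw a bit $J_j$ with mean $g(t_j)$ and, in the labeled pool, a label with $P(y_j=1)=\eta(t_j)$. Keep candidate $j$ if $I_j=J_j=1$. Run the learner on the first $n_l$ and $n_u$ candidates kept in the respective pools.

Let $O$ be the vector of all the $J_j$ and $y_j$, and let $P_s(O)$ be its probability given $s$ and the inputs. Let $Q(O)$ be its probability when $g(t_j)$ and $\eta(t_j)$ are replaced by $g_0$ and $\bar\eta(\xi_j)$. Then $Q$ does not depend on $s$. Put $\Lambda=\log\{P_s(O)/Q(O)\}$.

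The experiment knows $w$, so it can estimate each $D(\hat f_C,w)$ from $n^3$ fresh Gaussian inputs. By Hoeffding's inequality, all estimates are accurate to $\epsilon/90$ with probability $1-o(1)$. The experiment *accepts* if both pools yield enough candidates, $\Lambda\le p/10$, and some estimate is at most $\epsilon/9$. This is a polynomial-time test of $\mathbf A$.

**A uniform matrix.** Here $\omega_j$ is uniform on $[0,1)^d$. Given $T_j$, the coordinates of $G_j$ are independent with density $\phi(z)/\sum_{i\in\mathbb Z}\phi(z+i)$, where $\phi$ is the $N(0,\sigma_j^2)$ density. By Poisson summation,

$$\sum_{i\in\mathbb Z}\phi(z+i)=1+2\sum_{i\ge1}e^{-2\pi^2\sigma_j^2i^2}\cos(2\pi iz)=1+O(e^{-\log^2n}).$$

At a total variation cost $O(Npe^{-\log^2n})=o(1)$, we may thus treat the $x_j$ as independent standard normal vectors, independent of the $T_j$, the $V_j$ and $s$.

By (7), a candidate at $x$ is then kept with probability $\{1-h(w^Tx)\}/2$. The kept candidates are therefore independent draws from (2). The overall keeping probability is $Z/2\ge0.4$, so both pools suffice with probability $1-o(1)$.

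By (8) and $K(\epsilon)\le\log2$,

$$E\Lambda\le4n_lK(\epsilon)+cn\gamma^2/T_0+O(\sqrt p).$$

The negative part of $\Lambda$ has mean at most $Ee^{-\Lambda}\le1$. Markov's inequality gives $P(\Lambda>p/10)\le10(E\Lambda+1)/p$. Hence the left side of (4) is at most

$$P(\text{accept}\mid\mathbf A\text{ uniform})+\frac cp\Big(n_lK(\epsilon)+\frac{n\gamma^2}{T_0}\Big)+o(1). \tag{10}$$

It remains to show that the first term tends to zero.

**A nearly low-rank matrix.** Let $\mathbf A=\mathbf{BS}+\mathbf E\bmod q$, where $\mathbf B\in\mathbb Z_q^{N\times k}$ and $\mathbf S\in\mathbb Z_q^{k\times d}$ are uniform and $\mathbf E$ has independent rounded $N(0,k)$ entries. Replace its columns by uniform ones, one at a time. By Assumption C, this changes the acceptance probability by at most $dn^{-2}=o(1)$ in total. It therefore suffices to bound the acceptance probability for this $\mathbf A$.

Put $H=\mathbf Ss\bmod q$, which takes at most $q^k$ values. With probability $1-o(1)$, all entries of $\mathbf E$ are at most $n$ in absolute value. In that case, writing $B_j$ for the $j$th row of $\mathbf B$,

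$$s^T\omega_j\equiv B_jH/q+e_j\pmod1,\qquad|e_j|\le d(n+1)/q\le2n^{-2}.$$

Define

$$\tilde I_j=1\{V_j>h_{T_j}(\kappa\xi_j+T_jB_jH/q)\}.$$

By (9), $I_j\ne\tilde I_j$ requires $t_j$ to lie, modulo $T_j$, within $2T_jn^{-2}$ of one of two points determined by $T_j$ and $V_j$. The variable $\xi_j$ is independent of $T_j,V_j,G_j,s$, and $\kappa\xi_j\bmod T_j$ has density at most $1/T_j+\varphi(0)/\kappa\le2/T_j$. This event thus has probability at most $16n^{-2}$. Consequently $I_j=\tilde I_j$ for all $j$ with probability $1-o(1)$.

Condition on $\mathbf B,\mathbf S,\mathbf E$, on all $(x_j,T_j,V_j)$, and on the learner's random bits. The vector $s$ is still uniform. With $\tilde I_j$ in place of $I_j$, the learner's list is a function of $(H,O)$ alone. Let $M$ be a polynomial bound on its length. Let $\mathcal S(H,O)$ be the set of sign vectors whose associated $w$ has $D(\hat f_C,w)\le\epsilon/8$ for some member of the list. We take this set to be empty if a pool runs short.

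Suppose two sign vectors differ in a fraction $\rho$ of their coordinates. Their unit vectors are at distance $2\epsilon\sqrt\rho$, so their halfspaces disagree on a set of $P_0$-measure at least $2\epsilon\sqrt\rho/\pi$. If both are within $\epsilon/8$ of one classifier, then $\rho\le\pi^2/64$. Thus $\mathcal S(H,O)$ is covered by $M$ Hamming balls of this relative radius. For large $n$, Hoeffding's inequality gives

$$2^{-d}|\mathcal S(H,O)|\le M\exp\{-2d(1/2-\pi^2/64)^2\}\le Me^{-p/5}.$$

Outside events of probability $o(1)$, acceptance implies $s\in\mathcal S(\mathbf Ss,O)$ and $P_s(O)\le e^{p/10}Q(O)$. The conditional probability that both hold is at most

$$e^{p/10}\sum_OQ(O)\sum_{H\in\mathbb Z_q^k}2^{-d}|\mathcal S(H,O)|\le Mq^ke^{-p/10}.$$

This tends to zero, because $\log M+k\log q=o(p)$. Substituting the value of $T_0$ in (10) proves (4). ∎

**Lemma 1** *There exist $h_T$, $g$ and $g_0$ with the properties stated at (7) and (8).*

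**Proof:** We use $\mathrm{kl}(x,y)\le(x-y)^2/\{y(1-y)\}$.

If $T_0<16\gamma$, take $h_T=0$, $g=(1-h)/2$ and $g_0=1/2$. Then (7) holds, and the left side of (8) is at most $Eh^2(\xi)\le\gamma\le16\gamma^2/T_0$.

If $T_0\ge16\gamma$, put

$$h_T(t)=\sum_{i\in\mathbb Z}h(t-iT),\qquad\Delta(t)=E\sum_{i\ne0}h(t-iT).$$

The translates have disjoint supports, so $h_T$ has the required range and level sets. Summing the densities of the variables $iT$ shows that $\Delta=h*r$, where

$$r(t)=\frac1{T_0}S\Big(\frac{|t|}{T_0}\Big),\qquad S(x)=\sum_{i\geq1:\ x/2\le i\le x}\frac1i.$$

We have $S(x)=0$ for $x<1$ and $S(x)\le2$ for all $x$. Hence $\Delta$ vanishes on $[-\gamma,\gamma]$, and $0\le\Delta\le4\gamma/T_0\le1/4$. Since $h\Delta=0$,

$$E(1-h_T)=1-h-\Delta=(1-h)(1-\Delta).$$

Thus (7) holds with $g=1/\{2(1-\Delta)\}$.

Comparison with $\int_{x/2}^xdz/z$ gives $|S(x)-\log2|\le2\min(1,1/x)$. It follows that $\int(r-T_0^{-1}\log2)^2\le16/T_0$. Set $\Delta_0=T_0^{-1}(\log2)\int h\le1/4$. Young's inequality gives

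$$\int(\Delta-\Delta_0)^2\le\Big(\int h\Big)^2\frac{16}{T_0}\le\frac{64\gamma^2}{T_0}.$$

With $g_0=1/\{2(1-\Delta_0)\}$, we have $\mathrm{kl}(g,g_0)\le4(\Delta-\Delta_0)^2\le1$. As $\varphi$ is bounded, (8) follows. ∎

## Appendix B: Proof of Theorem 2

Take $n$ large enough that $Z\ge0.8$. Let $R(u;a)=EU(u^TX/a)$, and let $R_n(u;a)$ be the corresponding average over the unlabeled sample. The function $R$ depends on $u$ only through $\alpha=\angle(u,w)$, and we also write it as $R_a(\alpha)$. Lemma 2 below shows that, for $4\gamma\le a\le1$, $R_a$ is nondecreasing on $[0,\pi/2]$ and

$$c_0\,\frac{\min(\alpha,\gamma)}a\le R_a'(\alpha)\le\frac{\min(\alpha,\gamma)}a\qquad(0\le\alpha\le a), \tag{11}$$

where $c_0\in(0,1]$ depends only on $h_0$.

**Part (i).** Put $b_n=p\log n/n_u$, so that $b_n=o(\gamma)$. With probability tending to one, all inputs have norm at most $2\sqrt p$, and

$$\Big|\frac1{n_u}\sum_jF(x_j)-EF\Big|\le c\big\{(b_nEF^2)^{1/2}+b_n\big\} \tag{12}$$

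simultaneously for all $F(x)=U(u^Tx/a)$ and $F(x)=U(u^Tx/a)-U(w^Tx/a)$ with $4\gamma\le a\le50\gamma$. To see this, apply Bernstein's inequality on a net of mesh $n^{-4}$ in $(u,1/a)$, which has $e^{O(p\log n)}$ points. Moving to the nearest net point changes $F$ by $O(n^{-2})$, both on the sample and in $L_2$. Since $EF^2\le c\gamma$, all these deviations are $o(\gamma)$.

Multiplied by $(8\gamma)^3$, the cost (1) at $v=u/a$ equals $R_n(u;a)+256\gamma^3/a^2$ plus a nonnegative labeled term. That term is at most $b_n$ when $a\ge4\gamma$. Since $R(w;8\gamma)\le4\gamma$, the scaled cost at $w/(8\gamma)$ is at most $10\gamma$. In particular $\hat v\ne0$, and we write $\hat v=\hat u/\hat a$.

The penalty forces $\hat a\ge5\gamma$. On the other hand, $R_n(u;a)$ is nondecreasing in $a$, and $R(u;50\gamma)\ge50\gamma\varphi(50\gamma)-\gamma\ge18\gamma$ for every $u$. Hence $\hat a\le50\gamma$.

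Let $\alpha\le\pi/2$ be the angle between the lines through $\hat u$ and $w$, and put $\Gamma=\min(\alpha,\gamma)^2/\gamma$. Consider $F(x)=U(\hat u^Tx/\hat a)-U(w^Tx/\hat a)$. Comparing $\hat v$ with $w/\hat a$ shows that the sample mean of $F$ is at most $b_n$. By (11) and monotonicity, $EF\ge c_0\Gamma/100$.

The function $F$ vanishes outside two slabs of half-width $\hat a$. Inside them, $|F(x)|\le\min\{1,|(\pm\hat u-w)^Tx|/\hat a\}$, with the sign chosen so that $\angle(\pm\hat u,w)=\alpha$. Conditional on either slab, $(\pm\hat u-w)^TX$ has second moment at most $\alpha^2$ under $P_0$. Thus $EF^2\le c\Gamma$. Now (12) yields $\Gamma\le c\{(b_n\Gamma)^{1/2}+b_n\}$, so $\Gamma\le cb_n=o(\gamma)$. Therefore

$$\alpha\le c(\gamma b_n)^{1/2}\le\delta_n\le\gamma.$$

It remains to check the orientation. Let $\bar x=n_l^{-1}\sum_iy_ix_i$. By Lemma 3(i) and the conditions on $n_l$, we have $w^T\bar x\ge c$ with probability tending to one, and $\gamma\|\bar x\|=o_p(1)$. If $\hat u$ were within $\gamma$ of $-w$, then $\hat u^T\bar x<-50\gamma$. Because $L(-z)-L(z)\le z+1$, replacing $\hat v$ by $-\hat v$ would change (1) by at most $C_1n_l(\hat u^T\bar x/\hat a+1)<0$. This contradicts minimality.

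**Part (ii).** Let $\alpha_i=\angle(u_i,w)$ and $\hat\beta_i=\hat\beta(u_i;a_i)$, and let $\beta_i$ be the mean of $\hat\beta_i$ given the past. From (3),

$$E\|\hat\beta_i-\beta_i\|^2\le\frac{p}{a_i\lfloor n_u/m\rfloor}.$$

By Markov's inequality and a union bound, with probability $1-O(m^2/\log^5n)\to1$,

$$\|\hat\beta_i-\beta_i\|^2\le\frac{\tilde p}{n_ua_i\log n}\quad\text{for all }i. \tag{13}$$

By Lemma 2, the update with $\beta_i$ in place of $\hat\beta_i$ turns $u_i$ toward $w$ through the angle $\mu_i=\arctan\{a_i^2R_{a_i}'(\alpha_i)/(4\gamma)\}$. When $\alpha_i\le a_i$, (11) gives

$$\frac{c_0a_i}8\min\Big(\frac{\alpha_i}\gamma,1\Big)\le\mu_i\le\frac{a_i}4\min\Big(\frac{\alpha_i}\gamma,1\Big).$$

Normalization from a tangent plane onto the sphere does not increase lengths. By (13), therefore,

$$\alpha_{i+1}\le|\alpha_i-\mu_i|+\frac{a_i}4\Big(\frac{\tilde p\,a_i}{n_u\gamma^2\log n}\Big)^{1/2}. \tag{14}$$

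The last term is $o(a_i)$, uniformly in $i$, by the condition on $n_u$.

If $\alpha_i\le a_i/2$, then $|\alpha_i-\mu_i|\le a_i/2$. If $a_i/2<\alpha_i\le a_i$, then $|\alpha_i-\mu_i|\le(1-c_0/8)a_i$. In either case $\alpha_{i+1}\le a_{i+1}$ for large $n$. By induction, $\alpha_i\le a_i$ throughout.

After $m/2$ iterations, $a_i=4\gamma$, since $\gamma\ge1/n$. From then on $c_0\alpha_i/8\le\mu_i\le\alpha_i$, and (14) becomes

$$\alpha_{i+1}\le(1-c_0/8)\alpha_i+2\delta_n/\sqrt{\log n}.$$

Since $\delta_n\ge1/n$, the remaining $m/2$ iterations give $\alpha_m\le\delta_n$. ∎

**Lemma 2** *Let $4\gamma\le a\le1$ and $w=u\cos\alpha+z\sin\alpha$, where $z$ is a unit vector orthogonal to $u$ and $0\le\alpha\le\pi/2$. Then $E\hat\beta(u;a)=R_a'(\alpha)z$ and $R_a'(\alpha)\ge0$, and (11) holds.*

**Proof:** The case $\alpha=0$ follows by symmetry, so let $\alpha>0$. Put $\psi(x)=\mathrm{Sign}(x)1\{|x|\le a\}$. Components of $X$ orthogonal to $u$ and $z$ are centered and independent of $u^TX$, so $E\hat\beta$ is parallel to $z$. Rotating $u$ away from $w$ has velocity $-z$. Hence

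$$R_a'(\alpha)=a^{-1}E\{\psi(u^TX)z^TX\}=z^TE\hat\beta.$$

By Assumption A, $h(t)=\int_0^11\{|t|\le r_v\}\,dv$ almost everywhere, where $0\le r_v\le\gamma$ and $\int_0^1r_v\,dv=\frac\gamma2\int h_0$. Under $P_0$, given $u^TX=x$, the mean of $1\{|w^TX|>r\}z^TX$ is

$$\varphi\Big(\frac{r-x\cos\alpha}{\sin\alpha}\Big)-\varphi\Big(\frac{r+x\cos\alpha}{\sin\alpha}\Big). \tag{15}$$

Integrate this against the odd function $\psi(x)\varphi(x)$, using the identity

$$\varphi(x)\,\varphi\Big(\frac{r-x\cos\alpha}{\sin\alpha}\Big)=\varphi(r)\,\varphi\Big(\frac{x-r\cos\alpha}{\sin\alpha}\Big).$$

With $W=\xi\sin\alpha$, we obtain

$$R_a'(\alpha)=\frac{2\sin\alpha}{aZ}\int_0^1\varphi(r_v)\,E\psi(r_v\cos\alpha+W)\,dv. \tag{16}$$

For $0\le r\le a/4$,

$$E\psi(r+W)=P(|W|\le r)-P(|W-a|\le r)\ge0.$$

If $\alpha\le a$, the density of $W$ on the second interval is at most $e^{-1/4}$ times its minimum on the first. Thus $E\psi(r_v\cos\alpha+W)$ lies between $1-e^{-1/4}$ and $1$ times $P(|\xi|\le r_v\cot\alpha)$. It follows that

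$$c\min(\alpha,r_v)\le\sin\alpha\;E\psi(r_v\cos\alpha+W)\le\min(\alpha,r_v).$$

Finally, $2\varphi(0)/Z\le1$ and $\min(\alpha,r_v)\ge(r_v/\gamma)\min(\alpha,\gamma)$. Substitution in (16) gives (11). ∎

**Lemma 3** *(Supervised start) (i) Under Assumptions A and B, $\bar x=n_l^{-1}\sum_iy_ix_i$ has mean $bw$ with $b\ge c$. Moreover $\mathrm{Var}(w^T\bar x)\le2/n_l$ and $E\|\bar x-bw\|^2\le2p/n_l$. In particular, $\angle(\bar x,w)=O_p((p/n_l)^{1/2})$.*

*(ii) For flipped labels and $n_l\ge\tilde p$, an efficient supervised rule has $\angle(u_0,w)\le a_0=\max(4\gamma,\tilde p/n_l)$ with probability tending to one. When $\tau=0$, the hard-margin SVM is such a rule.*

**Proof:** For (i), components orthogonal to $w$ are centered and independent of $Y$, and $b\to\int\{2\eta(t)-1\}t\varphi(t)\,dt>0$. The moment bounds hold because the input density is at most $2\varphi_p$.

For (ii), start from the normalized $\bar x$ of half the labeled sample, with margin $1$. Run Step 2 of Algorithm 1 on batches from the other half, with three changes: replace $\mathrm{Sign}(u^Tx_j)$ in (3) by $y_j$, use step size $a_i$, and stop shrinking the margin at $a_0$.

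Inserting the factor $\mathrm{Sign}(w^TX)$ turns the difference in (15) into a sum. The argument for (16) then shows that the mean of (3) is $z$ times

$$\frac{2(1-2\tau)\sin\alpha}{aZ}\int_0^1\varphi(r_v)\,P(|r_v\cos\alpha+W|\le a)\,dv.$$

For $\alpha\le a$, this lies between $c\alpha/a$ and $\alpha/a$. The noiseless update therefore multiplies the angle by at most $1-c/2$. As in (13), sampling error adds $O(a\{\tilde p/(n_la\log n)\}^{1/2})=o(a)$. The angle thus stays below the margin, which ends at $a_0$.

When $\tau=0$, every hyperplane through the origin that fits the labeled sample has error $O_p(p\log n/n_l)$, by the Vapnik–Chervonenkis bound (Vapnik, 1998). Its angle to $w$ is at most $\pi$ times the sum of this error and $0.8\gamma$. This is below $a_0$ with probability tending to one. ∎

## References

[1] Alwen, J., Krenn, S., Pietrzak, K., and Wichs, D. (2013). Learning with rounding, revisited. *CRYPTO 2013*.

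[2] Awasthi, P., Balcan, M., and Long, P. (2017). The power of localization for efficiently learning linear separators with noise. *J. ACM*, **63**.

[3] Azar, E., and Nadler, B. (2024). Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. arXiv:2409.03335.

[4] Balcan, M., and Blum, A. (2007). Open problems in efficient semi-supervised PAC learning. *COLT 2007*.

[5] Balcan, M., and Blum, A. (2010). A discriminative model for semi-supervised learning. *J. ACM*, **57**.

[6] Bruna, J., Regev, O., Song, M., and Tang, Y. (2021). Continuous LWE. *STOC 2021*.

[7] Cao, X., and Vempala, S. (2023). Contrastive moments: unsupervised halfspace learning in polynomial time. arXiv:2311.01435.

[8] Castelli, V., and Cover, T. (1996). The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. *IEEE Trans. Inform. Theory*, **42**, 2102–2117.

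[9] Chapelle, O., Chi, M., and Zien, A. (2006). A continuation method for semi-supervised SVMs. *ICML 2006*.

[10] Chapelle, O., and Zien, A. (2005). Semi-supervised classification by low density separation. *AISTATS 2005*.

[11] Diakonikolas, I., Diakonikolas, J., Kane, D., Wang, P., and Zarifis, N. (2023). Near-optimal bounds for learning Gaussian halfspaces with random classification noise. *NeurIPS 2023*.

[12] Diakonikolas, I., Kane, D., Manurangsi, P., and Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.

[13] Dughmi, S., and Pour, A. (2026). Relatively smart II: tractable or semi-supervised instance-optimal learning. arXiv:2609.10886.

[14] Frei, S., Zou, D., Chen, Z., and Gu, Q. (2022). Self-training converts weak learners to strong learners in mixture models. *AISTATS 2022*.

[15] Goldwasser, S., Kalai, Y., Peikert, C., and Vaikuntanathan, V. (2010). Robustness of the learning with errors assumption. *ICS 2010*.

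[16] Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I., and Urner, R. (2019). When can unlabeled data improve the learning rate? arXiv:1905.11866.

[17] Gupte, A., Vafa, N., and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. *FOCS 2022*.

[18] Joachims, T. (1999). Transductive inference for text classification using support vector machines. *ICML 1999*.

[19] Karnin, Z., Liberty, E., Lovett, S., Schwartz, R., and Weinstein, O. (2012). Unsupervised SVMs: on the complexity of the furthest hyperplane problem. *COLT 2012*.

[20] Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, **56**.

[21] Ţifrea, A., Yüce, G., Sanyal, A., and Yang, F. (2023). Can semi-supervised learning use all the data effectively? A lower bound perspective. arXiv:2311.18557.

[22] Vapnik, V. (1998). *Statistical Learning Theory*. Wiley, New York.

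[23] Wang, J., Shen, X., and Pan, W. (2007). On transductive support vector machines. *Contemp. Math.*, **443**.

[24] Zhang, T., and Oles, F. (2000). A probability analysis on the value of unlabeled data for classification problems. *ICML 2000*.
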